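\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
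\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\hpsi}{\hat{\boldsymbol{\psi}}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{A short proof of the concentration bound for response-based embeddings of generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Black-box generative models can be compared through their responses to a common list of queries. The \textit{Data Kernel Perspective Space embedding} turns these responses into one vector per model by classical multidimensional scaling. Acharyya, Agterberg, Park and Priebe proved that the vectors computed from sampled responses concentrate around their population versions. We give a short, self-contained proof of their theorem, in which the perturbation analysis reduces to one identity evaluated at one pair of singular vectors. The proof needs no signal-to-noise condition, and it replaces a factor depending on the embedding dimension and the condition number by the constant $4$.
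\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
Many generative models in current use can be examined only by submitting queries and reading the responses. For statistical work on a collection of such models, it is useful to summarize each model by a vector. \citet{helm2024tracking} do this by multidimensional scaling of dissimilarities between responses, and \citet{acharyya2024consistent} give conditions under which embeddings of this kind are consistent. \citet{acharyya2025concentration} provide a finite-sample guarantee. Their main result (their Theorem~2) bounds the spectral norm of the embedding error, up to an orthogonal transformation, with a failure probability that is exponentially small in the number of models.

In this paper, we give a simpler proof of that result. The original proof has two stages. The first bounds the error in a Gram matrix by invoking a theorem of \citet{amini2021concentration} on Lipschitz kernel matrices. The second splits the embedding error into seven matrices, following \citet{agterberg2022joint}, and bounds them through six propositions, four lemmas and the Davis--Kahan theorem. We prove the first stage directly, and we replace the second by the identity \eqref{Eq:key}.

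On the mathematical side, the second stage is an instance of a known problem: to align two configurations of points whose Gram matrices are close. Bounds in the Frobenius norm are given by \citet[Lemma~5.4]{tu2016low}, \citet[Lemma~6]{ge2017no} and \citet{maystre2025when}. The closest result is Theorem~1 of \citet{arias2020perturbation}, which covers all Schatten norms. Combining it with the theorem of Amini and Razaee is the shortest route we know through the existing literature, and that route would also give our Theorem~\ref{Thm:main}, with a larger constant. Their theorem builds the alignment from a pseudo-inverse, bounds the error by a sum of two terms, and treats small and large perturbations separately. Our argument inverts no matrix, does not split the error, and has no cases.

Several ideas are borrowed. The alignment is the Procrustes solution of \citet{schonemann1966}. Expressing a difference of squares through a sum and a difference, and testing on eigenvectors of the difference, is the device of \citet{powers1970free} for positive square roots; see also \citet{vanhemmen1980}. Our observation is that Procrustes alignment supplies the commutation relation that makes this device work for rectangular matrices. In the first stage we keep the outline of \citet{amini2021concentration}, a second moment bound in the Frobenius norm followed by concentration of measure, but we obtain the second moment simply by adding variances over the queries.

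Section~\ref{Subsec:Notations} fixes notation, Section~\ref{Sec:Background} motivates the approach, and Section~\ref{Sec:DKPS} defines the embedding. The results are stated in Section~\ref{Sec:Results} and discussed in Section~\ref{Sec:Discussion}. All proofs are in Section~\ref{Sec:Appendix}.

\subsection{Notations}
\label{Subsec:Notations}
Vectors and matrices are set in bold, vectors are columns, and $[n]=\{1,\dots,n\}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The group of $d\times d$ orthogonal matrices is $\mathcal{O}(d)$, and $\bH_n=\mathbf{I}_n-\frac1n\mathbf{1}_n\mathbf{1}_n^T$ is the centering projection.

A random vector in $\R^N$ is called \textit{$\omega$-strongly log-concave} if it has a density $e^{-U}$, with $U:\R^N\to(-\infty,\infty]$, such that $U(\bw)-\norm{\bw}^2/(2\omega^2)$ is convex. This is the condition $\nabla^2U\succeq\omega^{-2}\mathbf{I}_N$, in a form that allows a bounded convex support.

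\section{Background and Motivation}
\label{Sec:Background}
A generative model $f$ answers a query $q$ with a random response $f(q)$, and a fixed map $g$ converts the response to a vector in $\R^p$. The mean of $g(f(q))$ has to be estimated from repeated responses. Each response has a cost, so one wants to know how the sampling error affects the embedding at a given sample size.

Classical multidimensional scaling returns eigenvectors multiplied by square roots of eigenvalues. If these two ingredients are perturbed separately, the aligning rotation must be moved past a diagonal matrix of eigenvalues, which creates remainder terms. We therefore keep them together, and regard the embedding as a factor of a low-rank Gram matrix.

\section{Description of the Data Kernel Perspective Space embedding method}
\label{Sec:DKPS}
We work in the setting of \citet{acharyya2025concentration}. Each of the models $f_1,\dots,f_n$ answers each of the queries $q_1,\dots,q_m$ a total of $r$ times, and all responses are drawn independently. Let $\bSigma_{ij}$ be the covariance matrix of $g(f_i(q_j))$, and let $\bar{\bx}_{ij}\in\R^p$ be the average of its $r$ replicates. Put
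\[
\bx_i=\frac{1}{\sqrt m}\left[\bar{\bx}_{i1}^T,\dots,\bar{\bx}_{im}^T\right]^T,
\qquad
\bX=[\bx_1|\dots|\bx_n]^T\in\R^{n\times mp},
\qquad
\bM=\E\bX .
\]
The sample and population dissimilarities are $\mathbf{D}_{ii'}=\norm{\bx_i-\bx_{i'}}$ and $\boldsymbol{\Delta}_{ii'}=\norm{\E\bx_i-\E\bx_{i'}}$. Squaring entrywise and doubly centering gives
\[
\hB=-\tfrac12\bH_n\mathbf{D}^{\circ2}\bH_n=\bH_n\bX\bX^T\bH_n,
\qquad
\bB=-\tfrac12\bH_n\boldsymbol{\Delta}^{\circ2}\bH_n=\bH_n\bM\bM^T\bH_n,
\]
as one sees by expanding the squared distances and using $\bH_n\mathbf{1}_n=\mathbf{0}$. Both matrices are positive semidefinite. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and $\lambda_1\ge\dots\ge\lambda_n$ be their eigenvalues, with orthonormal eigenvectors $\hat{\bu}_k$ and $\bu_k$. The \textit{estimated} and \textit{true perspectives} of the models in $\R^d$ are the rows of
\[
\hpsi=\left[\hat\lambda_1^{1/2}\hat{\bu}_1\big|\dots\big|\hat\lambda_d^{1/2}\hat{\bu}_d\right]
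\qquad\text{and}\qquad
\bpsi=\left[\lambda_1^{1/2}\bu_1\big|\dots\big|\lambda_d^{1/2}\bu_d\right].
\]

\section{Theoretical results}
\label{Sec:Results}
We first bound $\norm{\hB-\bB}$. This is the only step that involves the response distributions.

\begin{assumption}
\label{Asm:responses}
There are $\Gamma,\omega,L>0$ such that, for all $i\in[n]$ and $j\in[m]$:
\begin{enumerate}
\item $\mathrm{trace}(\bSigma_{ij})\le\Gamma$;
\item $\bw_i=\mathrm{cov}(\bx_i)^{-1/2}(\bx_i-\E\bx_i)$ is $\omega$-strongly log-concave;
\item $\norm{\bx_i}\le L$ almost surely.
\end{enumerate}
\end{assumption}

These conditions follow from the hypotheses of \citet{acharyya2025concentration}. Their Assumption~1 imposes the bound $L$ on $\sqrt m\,\bx_i$, whereas their proof uses only the weaker condition~3, which we adopt (see also Remark~\ref{Rem:literal}).

\begin{theorem}
\label{Thm:gram}
Suppose Assumption~\ref{Asm:responses} holds. Fix any $C>1$, and set
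\[
c=\frac{(C-1)^2}{2},
\qquad
\varepsilon=\frac{(2L\omega C\sqrt\Gamma)\,n}{\sqrt{mr}}+\frac{\Gamma}{r}.
\]
Then $\norm{\hB-\bB}\le\varepsilon$ with probability at least $1-e^{-nc}$.
\end{theorem}

To pass from $\hB$ to $\hpsi$, we use the rank condition of the original theorem and one deterministic inequality.

\begin{assumption}
\label{Asm:rank}
The matrix $\bB$ has rank $d$.
\end{assumption}

\begin{proposition}
\label{Prop:align}
Let $\bY,\bZ\in\R^{n\times d}$, where $\bZ$ has rank $d$. Then some $\bW_*\in\mathcal{O}(d)$ satisfies
\[
\norm{\bY\bW_*-\bZ}\le\frac{2\,\norm{\bY\bY^T-\bZ\bZ^T}}{\sigma_d(\bZ)}.
\]
\end{proposition}

Applying Proposition~\ref{Prop:align} to $\hpsi$ and $\bpsi$ gives the main result.

\begin{theorem}
\label{Thm:main}
Suppose Assumptions~\ref{Asm:responses} and~\ref{Asm:rank} hold, and let $C$ and $c$ be as in Theorem~\ref{Thm:gram}. With probability at least $1-e^{-nc}$, some $\bW_*\in\mathcal{O}(d)$ satisfies
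\[
\norm{\hpsi\bW_*-\bpsi}\le\frac{4}{\sqrt{\lambda_d}}\left(\frac{(2L\omega C\sqrt\Gamma)\,n}{\sqrt{mr}}+\frac{\Gamma}{r}\right).
\]
\end{theorem}

Theorem~2 of \citet{acharyya2025concentration} asserts this inequality for some constants $C,c>0$, with probability at least $1-13e^{-nc}$, under the additional condition $\varepsilon<\lambda_d/2$, and with
\[
2+\sqrt2+5\sqrt2\,d+4d\sqrt{\lambda_1/\lambda_d}
\]
in place of $4$. That factor exceeds $14$, so Theorem~\ref{Thm:main} implies their theorem in full. One may take, for instance, $C=2$ and $c=1/2$.

\section{Discussion}
\label{Sec:Discussion}
The proof uses the singular value decomposition, Weyl's inequality, and the classical concentration of a real-valued Lipschitz function of a strongly log-concave vector. It uses no result on random matrices or on the perturbation of eigenvectors.

\citet{acharyya2025concentration} ask whether the condition $\varepsilon<\lambda_d/2$ can be relaxed. Theorem~\ref{Thm:main} shows that their inequality holds without it. This does not settle whether such a condition is necessary for recovering the weakest direction of $\bpsi$, since the bound exceeds $\sigma_d(\bpsi)=\sqrt{\lambda_d}$ when the condition fails.

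They also leave the relaxation of Assumption~\ref{Asm:rank} to future work. Suppose only that $\lambda_d>0$. The matrices $\hB-\hpsi\hpsi^T$ and $\bB-\bpsi\bpsi^T$ are positive semidefinite, so their difference has norm at most $\max\{\hat\lambda_{d+1},\lambda_{d+1}\}\le\lambda_{d+1}+\norm{\hB-\bB}$. On the event of Theorem~\ref{Thm:gram}, Proposition~\ref{Prop:align} then bounds the embedding error by $(4\varepsilon+2\lambda_{d+1})/\sqrt{\lambda_d}$.

\section{Appendix}
\label{Sec:Appendix}
Section~\ref{Subsec:Proofs} proves the three results of Section~\ref{Sec:Results}. Section~\ref{Subsec:Others} records the classical concentration inequality, Theorem~A, that is used in the first of these proofs.

\subsection{Proofs of presented results}
\label{Subsec:Proofs}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{Thm:gram}}}]
For matrices of equal size, $\bY\bY^T-\bZ\bZ^T=(\bY-\bZ)\bY^T+\bZ(\bY-\bZ)^T$, so
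\begin{equation}
\label{Eq:lip}
\norm{\bY\bY^T-\bZ\bZ^T}_F\le(\norm{\bY}_F+\norm{\bZ}_F)\,\norm{\bY-\bZ}_F .
\end{equation}
Put $h=\norm{\bX\bX^T-\E(\bX\bX^T)}_F$ and $\ell=2L\sqrt{n\Gamma/(mr)}$. The rows of $\bX$ are independent, so $\E(\bX\bX^T)-\bM\bM^T$ is diagonal, with entries $\mathrm{trace}(\mathrm{cov}(\bx_i))\le\Gamma/r$. Since $\norm{\bH_n}\le1$,
\[
\norm{\hB-\bB}\le h+\Gamma/r .
\]

\textit{The mean of $h$.} Split $\bX$ and $\bM$ into $n\times p$ blocks $\bX_j$ and $\bM_j$, one for each query, so that $\bX\bX^T=\sum_j\bX_j\bX_j^T$. Let $b_j$ be the essential supremum of $\norm{\bX_j}_F$. Then $\norm{\bM_j}_F\le b_j$, and independence of the blocks gives $\sum_jb_j^2=\operatorname{ess\,sup}\norm{\bX}_F^2\le nL^2$. Variances of independent summands add, and a variance is at most the mean squared distance to any fixed point. Hence, by \eqref{Eq:lip},
\[
\E h^2
\le\sum_{j=1}^m\E\norm{\bX_j\bX_j^T-\bM_j\bM_j^T}_F^2
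\le\sum_{j=1}^m4b_j^2\,\E\norm{\bX_j-\bM_j}_F^2
\le4nL^2\cdot\frac{n\Gamma}{mr}
=n\ell^2 .
\]

\textit{The tail of $h$.} The stacked vector $\bw=(\bw_1,\dots,\bw_n)$ is $\omega$-strongly log-concave, since its density is the product of those of the $\bw_i$. Its coordinates have variance $1$, so $\omega\ge1$ by Theorem~A. The matrix $\mathrm{cov}(\bx_i)$ is block diagonal with blocks $\bSigma_{ij}/(mr)$, so the affine map $\bw\mapsto\bX$ is $\sqrt{\Gamma/(mr)}$-Lipschitz for the Frobenius norm. By \eqref{Eq:lip}, $h$ is an $\ell$-Lipschitz function of $\bw$ on the set where $\norm{\bX}_F\le L\sqrt n$, and this set has probability one. Theorem~A with $t=(C-1)\sqrt n$ shows that, with probability at least $1-e^{-nc}$,
\[
h\le\ell\sqrt n+(C-1)\,\omega\ell\sqrt n\le C\omega\ell\sqrt n=\varepsilon-\Gamma/r .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition~\ref{Prop:align}}}]
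Take a singular value decomposition $\bZ^T\bY=\mathbf{P}\boldsymbol{\Lambda}\mathbf{Q}^T$ and let $\bW_*=\mathbf{Q}\mathbf{P}^T$. Replace $\bY$ by $\bY\bW_*$. This leaves $\bY\bY^T$ unchanged and makes $\bZ^T\bY$ symmetric positive semidefinite. The matrices $\bS=\bY+\bZ$ and $\bT=\bY-\bZ$ then satisfy
\[
2(\bY\bY^T-\bZ\bZ^T)=\bT\bS^T+\bS\bT^T,
\qquad
\bT^T\bS=\bY^T\bY-\bZ^T\bZ=\bS^T\bT .
\]
Let $\delta=\norm{\bT}$, and choose unit vectors with $\bT\bv=\delta\bu$ and $\bT^T\bu=\delta\bv$. Then
\begin{equation}
\label{Eq:key}
2\,\bu^T(\bY\bY^T-\bZ\bZ^T)\,\bS\bv
=\bu^T\bT\bS^T\bS\bv+\bu^T\bS\bS^T\bT\bv
=\delta\left(\norm{\bS\bv}^2+\norm{\bS^T\bu}^2\right).
\end{equation}
Thus $\delta\norm{\bS\bv}^2\le2\norm{\bY\bY^T-\bZ\bZ^T}\,\norm{\bS\bv}$. The claim follows, because
\[
\norm{\bS\bv}^2=\norm{\bY\bv}^2+2\,\bv^T\bZ^T\bY\bv+\norm{\bZ\bv}^2\ge\sigma_d(\bZ)^2>0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{Thm:main}}}]
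Since $\bB$ has rank $d$ and $\bB\mathbf{1}_n=\mathbf{0}$, we have $d<n$, $\lambda_{d+1}=0$ and $\bB=\bpsi\bpsi^T$. By Weyl's inequality,
\[
\norm{\hpsi\hpsi^T-\hB}=\hat\lambda_{d+1}\le\lambda_{d+1}+\norm{\hB-\bB}=\norm{\hB-\bB}.
\]
Hence $\norm{\hpsi\hpsi^T-\bpsi\bpsi^T}\le2\varepsilon$ on the event of Theorem~\ref{Thm:gram}. Apply Proposition~\ref{Prop:align} with $\bY=\hpsi$ and $\bZ=\bpsi$, for which $\sigma_d(\bZ)=\sqrt{\lambda_d}$.
\end{proof}

\begin{remark}
\label{Rem:literal}
Like the original proof, the proof of Theorem~\ref{Thm:gram} uses independence across queries. Under the stronger bound $\norm{\sqrt m\,\bx_i}\le L$ printed in Assumption~1 of \citet{acharyya2025concentration}, that independence can be dropped and the proof is shorter still. Indeed, \eqref{Eq:lip} then gives $\norm{\hB-\bB}\le2L\sqrt{n/m}\,\norm{\bX-\bM}_F$. Since $\mathrm{trace}(\mathrm{cov}(\bx_i))\le\Gamma/r$, the right-hand side has mean at most $\ell\sqrt n$ and is $\ell$-Lipschitz in $\bw$. By Theorem~A, it is at most $C\omega\ell\sqrt n\le\varepsilon$ with probability at least $1-e^{-nc}$.
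\end{remark}

\subsection{Key results used from other papers}
\label{Subsec:Others}

\begin{theoremA}[classical; see \citealp{maurey1991,bobkov2000}]
Let $\bw$ be an $\omega$-strongly log-concave vector in $\R^N$. Let $h=h(\bw)$ be real-valued and $\ell$-Lipschitz on a set of probability one. Then $\mathrm{var}(h)\le\omega^2\ell^2$, and
\[
\mathbb{P}\left[h>\E h+\omega\ell t\right]\le e^{-t^2/2}\qquad\text{for all }t\ge0 .
\]
\end{theoremA}

This result is often stated only for everywhere positive densities. To confirm the constant in the case of bounded support, we recall its derivation by the method of those papers. The Pr\'ekopa--Leindler inequality \citep[(1.1)]{bobkov2000} says the following. If $0<\theta<1$ and nonnegative measurable functions on $\R^N$ satisfy $G(\theta\by+(1-\theta)\bz)\ge G_1(\by)^\theta G_2(\bz)^{1-\theta}$ for all $\by,\bz$, then $\int G\ge(\int G_1)^\theta(\int G_2)^{1-\theta}$.

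Extend $h$ to an $\ell$-Lipschitz function on $\R^N$. For $s\in\R$, put $\phi=s(h-\E h)$ and $a=s^2\omega^2\ell^2/2$. Strong convexity and the arithmetic--geometric mean inequality give, whenever $U(\by)$ and $U(\bz)$ are finite,
\[
\frac{\theta U(\by)+(1-\theta)U(\bz)-U(\theta\by+(1-\theta)\bz)}{\theta(1-\theta)}
\ge\frac{\norm{\by-\bz}^2}{2\omega^2}
\ge\phi(\by)-\phi(\bz)-a .
\]
So we may take $G=e^{-U}$, $G_1=e^{(1-\theta)(\phi-a)-U}$ and $G_2=e^{-\theta\phi-U}$. Here $\int G=1$, and $\int G_2\ge1$ by Jensen's inequality, so $\int G_1\le1$. Letting $\theta\to0$ and using Fatou's lemma, we get $\E e^{s(h-\E h)}\le e^{s^2\omega^2\ell^2/2}$. Comparing second-order terms at $s=0$ gives the variance bound, and Markov's inequality with $s=t/(\omega\ell)$ gives the tail bound.

\end{document}
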